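# Optimal convergence rates for Monte Carlo PageRank with write-only counters

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo methods for PageRank accumulate the outcomes of short runs in counters that the runs never read. With work $mn$ on $n$ pages, their relative error decreases as $m^{-1/2}$. We study how far this rate can be improved. Let the damping factor be $c\ge 1/2$, let the out-degrees be at most $d$, and put $\beta=\log_d(1/c)$. We obtain the rate $m^{-(1+\beta)/2}$ using outgoing links only, and $m^{-(1+\beta)^2/2}$ using incoming links as well. Both rates are optimal in the worst case among algorithms whose runs do not communicate and each read a sufficiently small part of the graph. Our main result needs no assumption about runs: for fixed $m$ and large $n$, the first rate is optimal among all algorithms that query outgoing links only, have $o(n)$ bits of working memory, and cannot read their counters. The lower bounds hold on graphs with at most $2n$ links, even when the work suffices to read the graph many times.

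## 1 Introduction

PageRank measures the importance of a page by how often a random surfer visits it. Consider $n$ pages, and let $Q_{ij}$ be the reciprocal of the out-degree of $i$ if $i$ links to $j$, and zero otherwise. For a damping factor $c$, put

$$W=(w_{ij})=[I-cQ]^{-1},\qquad w_j=\sum_i w_{ij},\qquad \pi_j=\frac{w_j}{\sum_i w_i}. \tag{1}$$

Then $\pi$ is the PageRank vector. We call $w_j$ the *score* of page $j$. Since $(1-c)w_j\le n\pi_j\le w_j$, the score is essentially the PageRank divided by its average value.

Avrachenkov, Litvak, Nemirovsky and Osipova [3] estimate the scores by starting $m$ random walks from every page and counting visits. They prove a variance bound $O(w_j/m)$, so important pages are estimated well already for $m=1$. They also point out a drawback. Further iterations reduce the error only as $1/\sqrt m$, while power iteration converges exponentially. In return, the walks need neither communication nor memory beyond their own positions.

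We ask whether this drawback is unavoidable. The question is of most interest for sparse graphs, where $m$ iterations cost enough to read every link many times. Query lower bounds for PageRank [6, 14, 15] cannot answer it, because they never exceed the size of the graph. Streaming and one-round communication bounds for related problems [4, 8] restrict access to the links, whereas a Monte Carlo run may query any page at any time. Methods that beat the square-root rate, such as sequential Monte Carlo [9] and sparsified Richardson iteration [17], keep an approximate solution that they can read.

The closest lower bound techniques concern time–space trade-offs. The Borodin–Cook method [1, 7] treats an output as final once it is written, so it does not apply directly to counters that are updated repeatedly. Ajtai [2] and Beame, Saks, Sun and Vee [5] prove superlinear time bounds for decision problems with small memory. We borrow their device of cutting a computation into a few stretches and fixing the memory states between them. We combine it with an inclusion–exclusion argument and a thinning argument to obtain an exact convergence exponent. We know of no earlier lower bound on the convergence rate in this setting.

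Section 2 describes the model and two algorithms. Section 3 states their rates and the lower bounds. The bounds match for non-communicating runs, with or without incoming links, and for small memory with outgoing links. For small memory with incoming links, a factor of two remains in the exponent. Section 4 constructs the hard graphs, and Section 5 concludes. The proofs are in the Appendix.

## 2 Monte Carlo algorithms

Fix $c\in[1/2,1)$ and consider graphs with out-degrees at most $d$, where $d\ge2$. Then $\beta=\log_d(1/c)$ lies in $(0,1]$. The constants $C,\kappa>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $c$ unless other parameters are declared fixed.

With *one-way access* ($k=1$), a query asks for the out-degree or for a specified outgoing link of any page. With *two-way access* ($k=2$), it may also ask for the in-degree or for a specified incoming link. In the two-way case, an answer that names a link gives its position in both adjacency lists.

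An algorithm has a read-only random string $\omega$. It sends *reports* to pages and cannot read them back. A report may have any content. The final estimate $\hat w_j$ is an arbitrary function of $\omega$ and of the reports sent to $j$. Adding numbers to a counter is a special case.

A *step* is a query or a report, and the *work* is the number of steps. An algorithm has *budget $m$*, a positive integer, if its expected work is at most $mn$ on every graph considered. We study two restrictions.

* **Separate runs of length $q$.** The algorithm consists of any finite number of runs. Each makes at most $q$ adaptive queries and sends reports. The runs share $\omega$ and nothing else.
* **Small memory.** The algorithm is one sequential procedure that keeps $o(n)$ bits between steps. It has free access to $\omega$ and to the step number.

The second class contains all five algorithms of [3]. If the total number of visits is needed for normalization, it can be kept in memory and reported to every page at the end.

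Let $Y$ be the walk with transition matrix $cQ$. It stops with probability $1-c$ at each step, and always at a dangling page. From page $v$ it visits $j$ on average $w_{vj}$ times. For a path $\gamma$, in which pages may repeat, let $Q(\gamma)$ be the product of the entries of $Q$ along it.

The following routine propagates a mass $g$ exactly for a few steps and then samples. This combination is known from FORA [16]. Here paths that meet are not merged, so little memory is needed.

**Spread$(v,g,b)$.** *Put $s=\lfloor\log_d b\rfloor$ and enumerate the paths $\gamma$ from $v$ of length at most $s$. If $\gamma$ has length $i<s$, report $gc^iQ(\gamma)$ to its last page. If it has length $s$, start $\lceil bQ(\gamma)\rceil$ independent walks $Y$ from its last page. At every visit of these walks, including the initial one, report $gc^sQ(\gamma)/\lceil bQ(\gamma)\rceil$.*

In both algorithms below, $\hat w_j$ is the sum of the reports to $j$.

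**Algorithm 1. MC with exact first steps.** *For each page $v$, run Spread$(v,1,m)$.*

With incoming links, paths that meet can be merged without communication. Put $t=\lfloor\log_d m\rfloor$. The paths of length at most $t$ that end at $v$ form a tree. Its root is the path of length zero, and the children of a path are its extensions by one link at the front. List this tree in depth-first preorder, following the order of the incoming lists.

Declare the root a *leader*. Using $\omega$, declare every other path a leader independently with probability $(c/d)^t$. The *piece* of a leader is the part of the list from that leader up to, but excluding, the next one. Such random splitting is familiar from parallel list ranking [13]. The *mass* of a piece is the sum of $c^tQ(\gamma)$ over its paths of length exactly $t$.

**Algorithm 2. MC with merged paths.** *The run of page $u$ enumerates the paths $\gamma$ from $u$ of length at most $t$. If $\gamma$ has length $i<t$, it reports $c^iQ(\gamma)$ to the last page of $\gamma$. If $\gamma$ is a leader ending at $v$, it traverses the piece of $\gamma$ and computes its mass $g$. If $g>0$, it then calls Spread$(v,g,\lceil gmc^{-t}\rceil)$.*

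Backward exploration and forward walks are also combined in bidirectional estimators [11], which explore backward from one prescribed target. Algorithm 2 estimates all scores together.

## 3 Convergence analysis

Define the *effective number of iterations* by

$$R_k=m^{(1+\beta)^k},\qquad k=1,2. \tag{2}$$

For a set $J$ of pages, write $w_J=\sum_{j\in J}w_j$, and define $w_{vJ}$ and $\hat w_J$ likewise.

**Theorem 1.** *For $k=1,2$, Algorithm $k$ uses $k$-way access and has expected work $O(mn)$. For every set $J$,*

$$\mathbb E\hat w_J=w_J,\qquad \operatorname{Var}\hat w_J\le Cw_J/R_k .$$

*With probability at least $1-1/n$, every run makes $O(m^4\log^2(mn))$ queries. For fixed $m$ and $d$, the runs can be executed one after another with $O(\log n)$ bits of memory.*

Thus the relative error at page $j$ is $O((R_kw_j)^{-1/2})$ with probability $0.9$. Taking for $J$ the set of all pages shows that normalization as in (1) preserves this order.

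The lower bounds use only graphs with out-degrees at most $d$, at most $2n$ links, no dangling pages and no self-links. On these graphs $\pi_j=(1-c)w_j/n$, so the bounds apply equally to estimates of $\pi_j$.

**Theorem 2 (separate runs).** *Let $\lambda\ge1$. Consider an algorithm with $k$-way access and budget $m$ that consists of separate runs of length $q\ge1$. Suppose that*

$$n\ge Cq\lambda m^3\ \text{ if } k=1,\qquad n\ge Cq\lambda^2m^{14}\ \text{ if } k=2. \tag{3}$$

*Then there are a graph and a page $j$ with $w_j\asymp\lambda$ such that*

$$\mathbb P\left(\frac{|\hat w_j-w_j|}{w_j}\ge\frac{\kappa}{\sqrt{\lambda R_k}}\right)\ge\frac14. \tag{4}$$

**Theorem 3 (small memory).** *Fix $d$, $m$ and $\lambda\ge1$. Consider an algorithm with $k$-way access, budget $m$ and $o(n)$ bits of memory. For all sufficiently large $n$, there are a graph and a page $j$ with $w_j\asymp\lambda$ such that:*

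*(a) if $k=1$, then (4) holds;*

*(b) if $k=2$, then the relative error at $j$ is at least $\kappa/(\lambda R_2)$ with probability at least $1/4$.*

*Here $\kappa$ and the constants in $w_j\asymp\lambda$ depend only on $c$.*

Theorems 2 and 3(a) match Theorem 1 in both the number of iterations and the score. For the comparison with Theorem 2, stop each run at the length given in Theorem 1. Condition (3) then allows $m$ and $\lambda$ to grow as small powers of $n$. For fixed $m$ and $\lambda$, it allows a competing run to read a constant fraction of the graph.

For $c=0.85$ and $d=2$, the two rates are about $m^{-0.617}$ and $m^{-0.762}$. For $d=4$, they are about $m^{-0.559}$ and $m^{-0.624}$. If $d\ge m$, then $m^\beta\le1/c$ and $R_k\asymp m$. Hence, under the hypotheses of Theorem 2 or 3(a), *the error bound of [3] is optimal on graphs with at most $2n$ links and unrestricted out-degrees*.

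Neither restriction can be dropped. One unrestricted run can read the graph and report the exact scores with work $O(dn)$.

Also, $o(n)$ cannot be replaced by $O(n)$ in Theorem 3. Compute $f^{(i)}=c^i\mathbf 1^TQ^i$ for $i\le t$ by power iteration, for any chosen $t\ge1$, and report the terms with $i<t$. Then call Spread$(v,f^{(t)}_v,\lceil c^{-t}f^{(t)}_v\rceil)$ whenever $f_v^{(t)}>0$. By Lemma 1 below, the expected work is $O(dtn)$ and the variance is $O(c^tw_j)$. The entries of $\mathbf 1^TQ^i$ are nonnegative multiples of $(d!)^{-t}$ with sum at most $n$. For fixed $d$ and $t$, they fit in $O(n)$ bits. So linear memory already gives exponential convergence.

## 4 Hard examples

An *even tree* is a tree directed away from its root in which all pages of the same depth have the same number of children. For $y>1$, take depth $t=\lceil\log_d y\rceil$, with branching $d$ at the first $t-1$ levels and $\lceil y/d^{t-1}\rceil$ at the last. This tree has $L\in[y,2y)$ leaves and fewer than $2L$ pages. Suppose that outside links enter only at the root, and the root has score $z$. Then each leaf has score $\alpha_Lz+s$, where $s\in[0,2]$ does not depend on $z$, and

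$$\alpha_L=c^t/L\asymp L^{-1-\beta}.$$

A single page is an even tree with $L=\alpha_L=1$.

Put $m_0=10^7m$. Choose leaf numbers $h,D$ of such trees, and an integer $F$, as follows:

$$\begin{aligned}
k=1:&\quad h=F=1, && D\in[m_0,2m_0);\\
k=2:&\quad h\in[m_0,2m_0), && F=D\in[h^{1+\beta},2h^{1+\beta}).
\end{aligned}$$

Let $B=\lceil\lambda D^{1+\beta}\rceil$. In both cases,

$$F\ge h,\quad B\ge D,\quad hD\ge m_0F,\quad F\alpha_h\asymp1,\quad \alpha_D\asymp1/R_k,\quad B\asymp\lambda R_k. \tag{5}$$

Let $M$ be the largest multiple of $B$ with $7MF+2\le n$. Since $\beta\le1$, condition (3) with a large enough $C$ gives

$$MF\ge n/8,\qquad M\ge2qD(hB)^k. \tag{6}$$

The graph encodes bits $x_1,\dots,x_M$. Fix $h$ partitions of $\{1,\dots,M\}$ into *groups* of size $B$, chosen according to Lemma 2 below. The fixed part of the graph is as follows.

1. There are $M$ *sources*. Each has $F$ private pages linking to it, and a private *dummy* page.
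2. Each group has an even tree with $D$ leaves. These leaves are the *targets*.
3. Each bit $u$ has $F$ *decoys*, which link to the root of an even tree with $h$ leaves. The $l$-th leaf links to the root of the tree of the group containing $u$ in the $l$-th partition.
4. Two further pages link to each other. All dummies, targets and unused pages link to the first of them.

Items 1–3 use at most $7MF$ pages.

The random part consists of a uniform bijection $\sigma$ from sources to bits, a uniformly chosen *gate* among the decoys of each bit, and the values $x_u$, with $\mathbb P(x_u=1)=p$. All these choices are independent. The source $\sigma^{-1}(u)$ links to the gate of $u$ if $x_u=1$, and to its own dummy otherwise. There are fewer than $n$ tree links, and at most one other link leaves each page.

Let $N(\tau)$ be the group of a target $\tau$. Following the scores along the links gives

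$$w_\tau=w_*+a\sum_{u\in N(\tau)}x_u,\qquad a=c^3(1+cF)\alpha_h\alpha_D\asymp1/R_k, \tag{7}$$

where $w_*$ is deterministic. By (5), every leaf in item 3 has score $\asymp1$. Hence $w_\tau\asymp\lambda$ for all values of the bits. The number $T$ of targets satisfies

$$T=MhD/B\ge m_0n/(8B). \tag{8}$$

To prove (4), it therefore suffices to force an absolute error greater than $a\sqrt B/8$.

The reason for such an error is that a target depends on $B$ bits but receives, on average, far fewer than $B$ reports. A report could summarize many bits of a group, but it is expensive to find them together. A source leads to a random bit, and reaching a prescribed bit by incoming links requires a search among its decoys. The proofs must also account for the information carried by reports that are *not* sent.

## 5 Conclusions

For $c\ge1/2$ and out-degrees at most $d$, the work of $m$ Monte Carlo iterations can give the accuracy of $m^{1+\beta}$ iterations, or of $m^{(1+\beta)^2}$ iterations if incoming links are available. Separate runs satisfying (3) can do no better in the worst case. With outgoing links and write-only reports, the first limit holds for every algorithm with sublinear memory, for fixed $m$ and large $n$.

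Two questions remain. Theorem 3(b) excludes exponential convergence with incoming links and small memory, but does not determine the exponent. Also, Theorem 3 does not cover budgets $m$ that grow as a power of $n$.

## Appendix: The proofs of Theorems 1–3

### A.1 The upper bounds

**Lemma 1.** *For an integer $b\ge1$, Spread$(v,g,b)$ has expected work $O(b)$. The sum of its reports to a set $J$ has mean $gw_{vJ}$ and variance at most $Cg^2b^{-1-\beta}w_{vJ}$.*

**Proof.** There are at most $2d^s\le2b$ paths and at most $b+d^s\le2b$ walks, which gives the work bound. The mean follows from $W=\sum_{i<s}(cQ)^i+(cQ)^sW$.

Let $V$ count the visits to $J$ of a walk started at $i$. After any visit, the expected number of further visits is at most $c/(1-c)$. Hence $\mathbb EV^2\le\frac{1+c}{1-c}w_{iJ}$, as in [3] for single pages. Every report of a walk is at most $gc^s/b$. By independence, the variance is at most

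$$\frac{1+c}{1-c}\cdot\frac{gc^s}{b}\cdot g\,[(cQ)^sW]_{vJ}.$$

Finally, $(cQ)^sW\le W$ entrywise and $c^s\le b^{-\beta}/c$. ∎

**Proof of Theorem 1.** For Algorithm 1, sum Lemma 1 over $v$.

For Algorithm 2, put $f^{(i)}=c^i\mathbf 1^TQ^i$ and $\mu=mc^{-t}\ge cm^{1+\beta}$. For all $i\ge0$,

$$\sum_vf_v^{(i)}\le c^in,\qquad \sum_vf^{(i)}_vw_{vJ}\le w_J. \tag{9}$$

Let $N_v$ be the number of pieces at $v$. Each path of length $i$ ending at $v$ contributes at least $(c/d)^i$ to $f_v^{(i)}$. Thus

$$\mathbb EN_v\le1+\sum_{i=1}^t(c/d)^{t-i}f^{(i)}_v.$$

By (9), $\sum_v\mathbb EN_v\le3n$ and $\sum_v(\mathbb EN_v)w_{vJ}\le3w_J$.

The masses of the pieces at $v$ add up to $f_v^{(t)}$. So the estimator is unbiased even conditionally on the leaders. By Lemma 1, a piece of mass $g>0$ contributes conditional variance at most

$$C\mu^{-1-\beta}g^{1-\beta}w_{vJ}\le C\mu^{-1-\beta}(1+g)w_{vJ}.$$

Summing and taking expectations gives $\operatorname{Var}\hat w_J\le4C\mu^{-1-\beta}w_J=O(w_J/R_2)$.

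There are at most $2mn$ paths of length at most $t$. A run knows the positions of the links of its leader in the incoming lists. It can therefore continue the depth-first traversal from that leader, and a piece with $z$ paths costs $O(z+t)$ queries. The parameters $b$ of all calls to Spread add up to at most $mn+\sum_vN_v$. The expected work is thus $O(mn)$.

Since $(c/d)^t\ge m^{-2}$, a union bound shows the following with probability at least $1-1/n$: all pieces have $O(m^2\log(mn))$ paths, and all walks have length $O(\log(mn))$. Then every call has $b=O(m^3\log(mn))$, and a run makes at most $2m$ calls. This gives the bound on run lengths, which also covers Algorithm 1. For fixed $m$ and $d$, either algorithm stores only a bounded number of page names and of integers bounded by a polynomial in $n$. ∎

### A.2 What one run can find

For a set $S$ of bits, define

$$\operatorname{loss}(S)=\sum_{\text{groups }\Gamma}(|S\cap\Gamma|-1)_+ .$$

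The next lemma is the usual calculation for random expanders.

**Lemma 2.** *The partitions can be chosen so that $\operatorname{loss}(S)\le2|S|$ whenever $|S|\le q$.*

**Proof.** For $k=1$ there is one partition, and the claim is immediate. For $k=2$, choose the partitions independently and uniformly. Given a set of $s\le q$ bits, reveal their groups one at a time in each partition. Each of these $hs$ steps repeats a group with conditional probability at most $2sB/M$, and the loss is the number of repeats. The probability that some set of size $s$ has loss at least $2s$ is at most

$$\binom Ms\binom{hs}{2s}\left(\frac{2sB}M\right)^{2s}\le\left(\frac{e^3h^2B^2s}{M}\right)^s\le4^{-s},$$

by (6). The sum over $s\ge1$ is less than one. ∎

Let $\theta$ denote the bijection $\sigma$ together with the gates. A query *touches* bit $u$ if it asks for the outgoing link of the source $\sigma^{-1}(u)$, or for the in-degree or an incoming link of that source's dummy or of the gate of $u$. Given $\theta$, its answer depends only on $x_u$. All other answers do not depend on the bits.

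If a run touches the set $S$, its *excess* is

$$\sum_{\text{targets }\tau}(|S\cap N(\tau)|-1)_+=D\operatorname{loss}(S).$$

**Lemma 3.** *Let a deterministic run make $\ell\le q$ queries on the random graph, where $\ell$ may depend on the answers. For every $p$,*

$$\mathbb E(\text{excess})\le16\,\mathbb E\ell,\qquad \mathbb P(\text{excess}>24q)\le e^{-2q/(3D)}.$$

**Proof.** Condition on $x$. When a bit is first touched, reveal its name, its source and its gate. Call a query about the in-degree or incoming links of a decoy a *probe*, and reveal whether the probed decoy is a gate. Given this history, $\sigma$ is uniform on the untouched bits, and their gates are uniform among their unprobed decoys.

Two bits are *adjacent* if they share a group. At most $(hB)^k$ bits lie within distance two of a given bit. Classify each touched bit by its first touch. It is *found* if that touch is a probe. Otherwise, it is *near* if it lies within distance two of a previously touched bit, and *far* if it does not. Let $Z$ count the found and near bits.

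By (6), a query produces a near bit with conditional probability at most $q(hB)^k/(M-q)\le1/D$.

Probes occur only for $k=2$, where $F=D$. At most $2\ell/D$ bits are found after $D/2$ or more of their decoys have been probed. Any probe made before that point finds its bit with conditional probability at most $2/D$.

Hence $Z\le2\ell/D+Z'$, where each query increases $Z'$ by one with conditional probability at most $2/D$, and otherwise leaves it unchanged. This gives $\mathbb EZ\le4\mathbb E\ell/D$. Chernoff's bound gives $\mathbb P(Z>6q/D)\le e^{-2q/(3D)}$.

Let $S'$ consist of the touched bits that have a touched neighbor. Far bits are pairwise at distance at least three. So each far bit of $S'$ has a found or near neighbor, and no two far bits share one. Therefore $|S'|\le2Z$. By Lemma 2, the excess equals $D\operatorname{loss}(S')\le4DZ$. ∎

We also need an elementary fact. If $Z$ is a sum of at least $B/2$ independent fair bits, then

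$$\mathbb P(|Z-z|\le\sqrt B/8)\le1/2\qquad\text{for every real }z. \tag{10}$$

Indeed, the interval contains at most $\sqrt B/4+1$ integers, each of probability at most $\sqrt{2/B}$, and $B\ge10^7$.

### A.3 Separate runs

**Proof of Theorem 2.** Take $p=1/2$. For a run touching the set $S$ and for a target $\tau$, let $e=(|S\cap N(\tau)|-1)_+$, and let $s$ indicate whether the run reports to $\tau$. By Lemma 3, the sum of $\mathbb E(e+s)$ over all runs and targets is at most $16mn$. By (8), some target $\tau$ satisfies

$$\sum_{\text{runs}}\mathbb E(e+s)\le128\cdot10^{-7}B. \tag{11}$$

Condition on $\omega$, $\theta$ and the bits outside $N(\tau)$. Call a run *active* if it reports to $\tau$ for some values of the remaining bits. We claim that, under this conditioning, an active run satisfies

$$\mathbb E|S\cap N(\tau)|\le3\,\mathbb E(e+s). \tag{12}$$

This is clear if the run never touches $N(\tau)$. Otherwise, it always touches the same bit $u$ of $N(\tau)$ first. Take an execution in which it reports to $\tau$. If this execution touches a second bit of $N(\tau)$, then so does every execution with the same $x_u$. If it does not, then every execution with the same $x_u$ reports to $\tau$. In both cases $\mathbb E(e+s)\ge1/2$. Since $|S\cap N(\tau)|=1+e$, (12) follows.

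Now execute the active runs in turn. Together they form one decision tree on the bits of $N(\tau)$, and its leaf determines $\hat w_\tau$. By (11), (12) and Markov's inequality, the overall probability that it reads more than $B/2$ bits is below $10^{-4}$. Given a leaf, the unread bits are independent and fair. Hence (7) and (10) yield

$$\mathbb P(|\hat w_\tau-w_\tau|>a\sqrt B/8)\ge(1-10^{-4})/2>1/4.$$

The same inequality holds for some fixed graph. ∎

### A.4 Small memory

From now on $d,m,\lambda$ are fixed, so $h,F,D,B$ are constants. Asymptotic notation refers to $n\to\infty$ and may depend on these constants.

Stop the algorithm after $100mn$ steps. On every graph, this changes the estimates with probability at most $0.01$. Let $q=\lfloor\rho n\rfloor$, where the constant $\rho>0$ is small enough for (3) and for

$$51200\,mB^2\rho\le0.01\,B^{-B}. \tag{13}$$

Cut the computation into $r=\lceil100mn/q\rceil$ *stretches* of at most $q$ steps. Then $r$ is bounded and $rq\le200mn$.

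A *trace* is a list of $r$ memory states. Given $\omega$ and a trace, start each stretch from its listed state. This defines $r$ deterministic runs on every graph. If the trace lists the states that actually occur, these runs are the true stretches. There are only $e^{o(n)}$ traces, so a union bound gives the following principle.

> **(T)** Suppose that, uniformly in $\omega$ and the trace, an event concerning the $r$ runs and the random graph has probability $e^{-\Omega(n)}$. Then it has probability $o(1)$ for the true stretches.

Let $\tau$ be an independent, uniformly random target. List its bits in a fixed order as $X=X_\tau\in\{0,1\}^B$. Let $K\subseteq\{1,\dots,B\}$ be the set of positions touched by stretches that report to $\tau$.

The sum of $|K|$ over all targets is at most the number of reports plus the total excess of the stretches. By Lemma 3 and (T), it is at most $25qr\le5000mn$ with probability $1-o(1)$. By (8), for large $n$,

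$$\mathbb E|K|\le0.005B. \tag{14}$$

For $A\subseteq\{1,\dots,B\}$, define the *censored estimate* $\hat w^A$ as follows. Delete the reports of every stretch that touches a bit of $\tau$ with position in $A$, and apply the estimation rule of $\tau$ to the remaining reports. The rule is extended arbitrarily to lists on which it is undefined. Note that $\hat w^A$ depends on $A$ only through $A\cap K$, and equals $\hat w_\tau$ if $A\cap K=\emptyset$.

The deleted stretches are selected adaptively, and memory passes from them to the others. The next lemma shows that the censored estimate nevertheless carries asymptotically no information about the bits in $A$.

**Lemma 4.** *Fix $p$ and $A$. Let $\varphi(w,x)$, which may depend on $n$, be bounded in absolute value by a constant. Suppose it has mean zero when the coordinates of $x$ in $A$ are independent Bernoulli$(p)$, for all values of $w$ and of the other coordinates. Then $\mathbb E\varphi(\hat w^A,X)\to0$.*

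**Proof.** Fix $\omega$, a trace and $\theta$. For $I\subseteq\{1,\dots,r\}$, let $\hat w_\tau(I)$ be the estimate formed from the reports of the runs in $I$. Put

$$\varphi_{\tau,I}=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\varphi(\hat w_\tau(I'),X_\tau).$$

Let $\chi_{\tau,I}$ indicate that no run in $I$ touches a bit of $\tau$ with position in $A$. By inclusion–exclusion,

$$\varphi(\hat w_\tau^A,X_\tau)=\sum_I\chi_{\tau,I}\,\varphi_{\tau,I}. \tag{15}$$

Fix $I$ and condition on the executions of the runs in $I$. This determines the bits they touch, all $\chi_{\tau,I}$, and all $\hat w_\tau(I')$ with $I'\subseteq I$. The other bits remain independent Bernoulli$(p)$. Hence every term of

$$\Phi_I=\sum_\tau\chi_{\tau,I}\,\varphi_{\tau,I}$$

has conditional mean zero. Each term is bounded by $2^r\sup|\varphi|$, and each bit affects at most $hD$ terms.

McDiarmid's inequality [12] states that a function of $M$ independent variables, each of which changes it by at most $b$, deviates from its mean by more than $y$ with probability at most $2\exp(-2y^2/(Mb^2))$. Here $b$ is bounded and $M\le n$. So, for every fixed $\eta>0$,

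$$\mathbb P(|\Phi_I|>\eta n)\le e^{-\Omega(n)}.$$

There are boundedly many sets $I$, and $T=\Omega(n)$. By (15) and (T), the average of $\varphi(\hat w^A_\tau,X_\tau)$ over the targets tends to zero in probability. Since it is bounded, its mean tends to zero too. ∎

**Proof of Theorem 3(a).** Suppose the claim fails for infinitely many $n$, and take limits along these values. If $\kappa$ is small enough, the stopped algorithm then satisfies

$$\mathbb P_\omega(|\hat w_\tau-w_\tau|\le a\sqrt B/8)\ge0.74 \tag{16}$$

for every graph of Section 4 and every target.

Take $p=1-1/B$. Then $\mathbb P(X=\mathbf 1)\ge1/4$, and every value of $X$ has probability at least $B^{-B}$. Let $x^A$ be the vector whose zeros are exactly the positions in $A$, and define the event

$$E_A=\left\{\left|\hat w^A-w_*-a(B-|A|)\right|\le a\sqrt B/8\right\}.$$

*Step 1: when $X=\mathbf 1$, the events $E_A$ often fail.* Fix the graph, $\omega$ and $\tau$, and choose $A$ uniformly. Conditioning on $A\cap K$ fixes $\hat w^A$, while $|A\setminus K|$ remains a sum of $B-|K|$ fair bits. By (10) and (14),

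$$2^{-B}\sum_A\mathbb P(E_A\mid X=\mathbf 1)\le\frac12+4\,\mathbb P(|K|>B/2)\le0.54. \tag{17}$$

*Step 2: the censored bits can be replaced by zeros.* For nonempty $A$, apply Lemma 4 to the function

$$\mathbf 1_{E_A}\,\mathbf 1\{X_{A^c}=\mathbf 1\}\left(\frac{\mathbf 1\{X_A=\mathbf 1\}}{p^{|A|}}-\frac{\mathbf 1\{X_A=\mathbf 0\}}{(1-p)^{|A|}}\right)$$

of $(\hat w^A,X)$. After division by $p^{B-|A|}$, we obtain

$$\mathbb P(E_A\mid X=\mathbf 1)-\mathbb P(E_A\mid X=x^A)\to0. \tag{18}$$

For $A=\emptyset$ this is trivial.

*Step 3: censoring zeros rarely changes the estimate.* Call a target *spoiled* if some stretch both reports to it and touches one of its zero bits.

Fix $\omega$, a trace and one of the $r$ runs, and condition on the answers that this run receives. They determine its reports. The groups of the targets to which it reports contain at most $qB$ bits.

With one-way access, a source that links to its dummy does not reveal which bit it represents. Precisely, the values $x_{\sigma(i)}$, indexed by the sources $i$, are independent of $\sigma$. Thus the at most $q$ zero bits touched by the run form a uniform sample without replacement from the bits that it has not seen to equal one. There are at least $M-q\ge M/2$ such bits.

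The number of sampled bits lying in the above groups is therefore hypergeometric, with mean at most $2q^2B/M$. Chernoff's bound also holds for sampling without replacement [10]. So this number exceeds $4q^2B/M$ with probability at most $\exp(-2q^2B/(3M))=e^{-\Omega(n)}$.

Each such bit spoils at most $D$ targets. Here $T=MD/B$ and $M\ge n/8$. By (T), with probability $1-o(1)$ the fraction of spoiled targets is at most

$$4rq^2B^2/M^2\le51200\,mB^2\rho.$$

By (13), $\mathbb P(\tau\text{ is spoiled}\mid X=x^A)\le0.01+o(1)$ for every $A$.

If $X=x^A$ and $\tau$ is not spoiled, then $A\cap K=\emptyset$. In that case $\hat w^A=\hat w_\tau$, and by (7), $E_A$ is the event in (16). Since $\omega$ is independent of the graph and of $\tau$,

$$\mathbb P(E_A\mid X=x^A)\ge0.73-o(1)\qquad\text{for every }A.$$

Together with (18), this contradicts (17). ∎

**Proof of Theorem 3(b).** Take $p=1/2$. Let $\nu(w)$ be an integer nearest to $(w-w_*)/a$, and let $|x|$ be the number of ones in $x$. For each position $i$, Lemma 4 applies with $A=\{i\}$ and $\varphi(w,x)=(-1)^{\nu(w)+|x|}$. It gives

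$$\mathbb P\big(\nu(\hat w^{\{i\}})=|X|\big)\le1/2+o(1).$$

By (14), some position $i$ has $\mathbb P(i\in K)\le0.005$. Consequently,

$$\mathbb P(|\hat w_\tau-w_\tau|<a/2)\le0.505+o(1).$$

Undoing the stopping changes this probability by at most $0.01$. For large $n$, some fixed graph and target therefore have error at least $a/2$ with probability at least $1/4$. Finally, $a/w_\tau\asymp1/(\lambda R_2)$, with constants depending only on $c$. ∎
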